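\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\conv}{\operatorname{co}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\demo}{\hfill$\triangleleft$}

\title{On the Margin of Relaxed In-Block Controllability:\\
Approximation by Sinusoids and by Lossless Ellipsoids}
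\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controllable affine system with $n$ states and $m$ independent inputs, and a compact convex safe set $X'$ with an equilibrium in its interior. The margin of relaxed in-block controllability is the least dilation of $X'$ through which the states of a given region are mutually accessible. Suppose first that $X'$ is symmetric about the equilibrium. For $m<n$, we prove that every trajectory that stays in $X'$ for all past and future time lies in $8(n-m)$ times the convex hull of the pure sinusoidal trajectories in $X'$. Hence a test carried out one frequency at a time determines the margin within the factor $8(n-m)$, whatever the dynamics and the number of constraints. No factor below $2(n-m)+1$ is possible for this test. We also prove that all such trajectories lie in one in-block controllable ellipsoid contained in $(2(n-m)+\sqrt m)X'$. This constant is optimal whenever $m$ is a perfect square. Without symmetry, both factors grow linearly with the asymmetry of $X'$ about the chosen equilibrium, and we show that this growth is necessary.
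\end{abstract}

\section{Introduction}

Hierarchical control under safety specifications relies on regions of the state space inside which a system can be steered at will. In-block controllability (IBC) formalizes this requirement \citep{CW98}, and for affine systems on simplicial polytopes it can be checked by linear programs at the vertices \citep{HC14}. The property is restrictive. \citet{HC16} therefore introduced relaxed in-block controllability (RIBC), in which the states of a nominal region $X$ may be connected through a larger safe set $X'$.

Helwa and Caines showed that RIBC requires controllability, together with a forward and a backward controlled invariant convex set between $X$ and $X'$. They proved sufficiency for several classes of such sets. Their conditions leave the user to find these sets, and they suggest three ways to do so. One can solve bilinear matrix inequalities. One can use an explicit construction if the equilibrium subspace $\cO$ and the input subspace $\cB$ satisfy $\cO+\cB=\RR^n$; this construction is developed in \citep{HS16}, and it needs $m\ge n/2$. Or one can search for two ellipsoids by linear matrix inequalities. When a search of this kind fails, nothing is learned about RIBC. Similarly, Lemma 3.2 of \citep{HC16} shows that a large enough dilation of the constraints always works, but it does not identify the least one. We call the least dilation of $X'$ the \emph{margin} and denote it by $\lambda_*$.

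In this paper we give two tests whose failure is informative, and we determine their worst-case losses, the first up to an absolute constant. We assume that the system is controllable and that $X'$ is compact and convex with an equilibrium in its interior, which we take as the origin. Let $\sigma\ge1$ be the least number with $-X'\subseteq\sigma X'$, so that $\sigma=1$ for symmetric constraints.

The first test uses the convex hull $\cH$ of the pure sinusoidal trajectories that stay in $X'$. Let $\lambda_{\cH}$ be the least dilation of $\cH$ that covers $X$. For $m<n$ we prove (Theorem \ref{thm:harm})
\[
\lambda_*\le\lambda_{\cH}\le 8\sigma(n-m)\,\lambda_* .
\]
The factor does not depend on the time scales of the system, on its distance to uncontrollability, or on the number of facets of $X'$. The subspaces $\cO$ and $\cB$ correspond to the frequencies $0$ and $\infty$, so the condition $\cO+\cB=\RR^n$ is removed by using the frequencies in between.

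The second test uses a single centred ellipsoid on which the system is IBC in the unrelaxed sense. For polytopes it is one semidefinite program. Its value $\lambda_E$ satisfies (Theorem \ref{thm:ell})
\[
\lambda_*\le\lambda_E\le\kappa\lambda_*,\qquad
\kappa:=\frac{\sigma-1}{2}+\frac{\sigma+1}{2}\bigl(2(n-m)+\sqrt m\bigr).
\]
Theorem \ref{thm:sharp} shows that the order $\sigma(n-m)$ in the first bound is optimal, and that $\kappa$ is the exact worst case when $m$ is a perfect square. For symmetric constraints, $\kappa$ runs from the constant $\sqrt n$ of John's theorem \citep{John}, at $m=n$, to $2n-1$, at $m=1$.

The closest earlier result is the bound of \citet{BD87}: the peak gain of a stable system of order $k$ is at most $2k+1$ times its largest sinusoidal gain. We use its continuous-time form, which rests on an estimate of \citet{GCP88}. In that setting the constrained signal is a free input. Here arbitrarily many constraints act on signals that are tied together by the dynamics, and replacing $X'$ by an ellipsoid would cost a further factor $\sqrt n$. We avoid this loss by a rank argument, with frequencies adapted to the trajectory. The frequencies come from the balancing argument of \citet{BLY94}, applied to a signed measure. The Kreiss matrix theorem \citep{Spijker} and its version for systems \citep{AN23} also compare transients with a frequency-domain quantity, but for a fixed linear closed loop. Single sinusoids serve as artificial references in the predictive controller of \citet{KLA22}.

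Invariant ellipsoids are classical \citep{Barmish,BM15}, and the matrix equation we use is the noise-free assignability condition of covariance control \citep{HoSk87}. \citet{LJ21} discuss the conservatism of ellipsoids and propose richer templates for forward invariance. Polytopes have their own cost: in discrete time, even verifying controlled invariance from a facet description is coNP-complete \citep{VH26}. We know of no published test for RIBC with an approximation guarantee that is independent of the dynamics.

Section \ref{sec:back} collects the tools we need, and Section \ref{sec:ribc} reviews RIBC. Section \ref{sec:main} treats the two tests and their optimality. Examples are given in Section \ref{sec:ex}. Two standard arguments are deferred to the appendix.

\emph{Notation.} The interior, closure and convex hull of a set $K$ are $K^\circ$, $\overline K$ and $\conv K$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the singular values. Thus $\|M\|\le\|M\|_F\le\|M\|_1$. The transpose and the conjugate transpose are $M^T$ and $M^*$, and $\succeq$ is the semidefinite order.

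\section{Background}\label{sec:back}

A \emph{convex body} is a compact convex set with nonempty interior. Let $X'$ be a convex body with $0\in X'^\circ$. Its \emph{polar} is $X'^{\,p}:=\{h: h^Tx\le1\text{ for all }x\in X'\}$. Its \emph{asymmetry} is the least $\sigma\geq1$ with $-X'\subseteq\sigma X'$. Hence
\begin{equation}\label{eq:slab}
-\sigma\le h^Tx\le1\qquad(h\in X'^{\,p},\ x\in X').
\end{equation}
We put $\sigma_-:=(\sigma-1)/2$ and $\sigma_+:=(\sigma+1)/2$. For $Q\succ0$, let $E_Q:=\{x:x^TQ^{-1}x\le1\}$. Then $x\in E_Q$ if and only if $xx^T\preceq Q$, and the maximum of $(h^Tx)^2$ over $E_Q$ is $h^TQh$.

We use the following consequence of the homotopy invariance of the Brouwer degree. Let $\Delta$ be a convex body in a finite-dimensional affine space, let $\Theta$ be a continuous map from $\Delta$ to that space, and let $S_0\in\Delta^\circ$. If none of the segments $[S,\Theta(S)]$, $S\in\partial\Delta$, contains $S_0$, then $\Theta$ takes the value $S_0$.

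Finally, consider a filter $\dot\zeta=F\zeta+G\rho$ with output $C\zeta+D\rho$ and complex coefficients. Its \emph{order} is the size of $F$. Suppose that $F$ has no imaginary eigenvalue, and let $P_s,P_u$ be its stable and unstable spectral projections. Put $g(t):=Ce^{Ft}P_sG$ for $t>0$ and $g(t):=-Ce^{Ft}P_uG$ for $t<0$. For each bounded input $\rho$ on $\RR$ there is exactly one bounded solution $\zeta$, and its output at time $0$ is
\begin{equation}\label{eq:conv}
D\rho(0)+\int_\RR g(t)\rho(-t)\,dt .
\end{equation}
The frequency response is
\[
\Phi(\eta):=D+C(i\eta I-F)^{-1}G=D+\int_\RR g(t)e^{-i\eta t}\,dt .
\]

\begin{lemma}[after \citealp{BD87,GCP88}]\label{lem:BD}
If such a filter has order $k$ and $\|\Phi(\eta)\|\le\gamma$ for all $\eta\in\RR$, then $\int_\RR\|g(t)\|_1\,dt\le2k\gamma$.
\end{lemma}

The proof is recalled in the appendix.

\section{Relaxed In-Block Controllability}\label{sec:ribc}

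Consider the affine system $\dot x=Ax+Bu+a$, where $x\in\RR^n$, $u\in\RR^m$ and $\rank B=m\ge1$. Inputs are measurable and locally bounded. We state the definition of \citet{HC16} for convex bodies rather than polytopes.

\begin{definition}
Let $X\subseteq X'$ be convex bodies. The system is \emph{RIBC w.r.t.\ $X$ through $X'$} if there is $M>0$ such that every $x\in X^\circ$ can be steered to every $y\in X^\circ$ in finite time, along a trajectory in $X'^\circ$, by an input with $\|u(t)\|\le M$. If this holds with $X'=X$, the system is \emph{IBC w.r.t.\ $X$}.
\end{definition}

For polytopes, RIBC implies that $X'^\circ$ contains a possible equilibrium and that $(A,B)$ is controllable \citep[Theorems 4.1, 4.2 and 4.6]{HC16}. After shifting the state and the input, we therefore make the following assumption throughout.

\medskip\noindent\textbf{Standing assumption.} The system is
\begin{equation}\label{eq:sys}
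\dot x=Ax+Bu,
\end{equation}
the pair $(A,B)$ is controllable, and $X'$ is a convex body with $0\in X'^\circ$ and asymmetry $\sigma$.

\medskip
We do not assume $0\in X$, so Cases (B) and (C) of \citep{HC16} are treated together. The \emph{margin} of a convex body $X$ is
\[
\lambda_*:=\inf\{\lambda>0:\ X\subseteq\lambda X'\text{ and \eqref{eq:sys} is RIBC w.r.t.\ $X$ through }\lambda X'\}.
\]

Let $\cB$ be the image of $B$, let $\nu:=n-m$, and fix $L\in\RR^{\nu\times n}$ with $\Ker L=\cB$. The trajectories of \eqref{eq:sys} are the locally Lipschitz solutions of $L\dot x=LAx$. A trajectory is \emph{complete} if it is defined on all of $\RR$. It is \emph{regular} if it is complete, smooth and bounded, and each of its derivatives is bounded. Define
\[
\cV:=\{x(0):\ x\text{ is a complete trajectory with values in }X'\}.
\]

\begin{lemma}\label{lem:cut}
Every state lies on a smooth, compactly supported, complete trajectory. Moreover, let $x$ be a regular trajectory with input $u$. There are smooth, compactly supported, complete trajectories $x_k$ with inputs $u_k$, and functions $\chi_k:\RR\to[0,1]$, such that $x_k(0)=x(0)$ and $(x_k,u_k)-\chi_k\cdot(x,u)\to0$ uniformly on $\RR$.
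\end{lemma}

The proof is in the appendix. The next lemma relates RIBC to complete trajectories.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$, then $X^\circ\subseteq\cV$.
\item[(ii)] Suppose that each point of $X$ lies on a regular trajectory in $X'$, and that the inputs of these trajectories have a common bound $M$. Then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$. In particular, this holds if $X$ is contained in the convex hull of finitely many points that lie on regular trajectories in $X'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Steer $x\in X^\circ$ to another point of $X^\circ$ and back, and extend periodically.

(ii) Let $x\in X^\circ$ and choose $\theta\in(0,1)$ with $x/\theta\in X$. Then $x$ is the value at time $0$ of a regular trajectory in $\theta X'$ whose input is bounded by $M$. The set $\theta X'$ is convex, contains $0$, and is a compact subset of $X'^\circ$. Hence, for large $k$, the trajectory $x_k$ of Lemma \ref{lem:cut} stays in $X'^\circ$ and $\|u_k(t)\|\le M+1$. Its two halves join $0$ to $x$ and $x$ to $0$, which proves RIBC. For the last assertion, take convex combinations of the finitely many trajectories.
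\end{proof}

\begin{example}\label{ex:mot}
Let $\dot x_1=x_2+u$, $\dot x_2=u$ and $X=X'=[-1,1]^2$. Examples 3.1 and 4.1 of \citep{HC16} place $\lambda_*$ between $1.8$ and $2.5$. The variable $\xi=x_1-x_2$ satisfies $\dot\xi=x_2$. Consider a periodic trajectory through a point near $(1,-1)$. Where $\xi$ is maximal we have $x_2=0$ and $x_1=\xi$, so $\lambda_*\ge2$. Conversely, through each vertex of $X$ there is a regular trajectory whose component $x_2$ is a narrow bump of height $\pm1$. Along it $\xi$ is almost constant, and Lemma \ref{lem:basic}(ii) gives $\lambda_*=2$. This argument is special to $\nu=1$. In general, an excursion can involve many frequencies and time scales. \demo
\end{example}

\section{Sinusoids and Lossless Ellipsoids}\label{sec:main}

\subsection{The harmonic hull}

For $\omega\in\RR$, define
\[
\cO_\omega:=\{z\in\CC^n:\ L(A-i\omega I)z=0\}.
\]
If $z\in\cO_\omega$, then $\Re(e^{i\omega t}z)$ is a regular trajectory. The real points of $\cO_0$ form the set $\cO$ of possible equilibria. Each $b\in\cB$ is the limit, as $\omega\to\infty$, of the vectors $i\omega(i\omega I-A)^{-1}b\in\cO_\omega$.

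Define a norm on $\CC^n$ by $|z|_{X'}:=\max\{|h^Tz|:h\in X'^{\,p}\}$. Then $|z|_{X'}\le1$ if and only if $\Re(e^{i\theta}z)\in X'$ for all $\theta$. By \eqref{eq:slab}, $|x|_{X'}\le\sigma$ for $x\in X'$.

\begin{definition}
The \emph{harmonic hull} of $X'$ is
\[
\cH:=\conv\{\Re z:\ \omega\in\RR,\ z\in\cO_\omega,\ |z|_{X'}\le1\}.
\]
We put $\lambda_\cH:=\inf\{\lambda>0:X\subseteq\lambda\cH\}$.
\end{definition}

Each point of $\cH$ lies on a convex combination of sinusoids in $X'$, and this is a regular trajectory in $X'$. If $\nu=0$, then $\cH=X'\cap(-X')$.

Our aim is to bound $\cV$ by a multiple of $\cH$. We begin by selecting frequencies adapted to a given weight. The first half of the next proof is the degree argument of \citet{BLY94}, and the second half is the construction of Gaussian quadrature. It is essential for us that the weight may change sign.

\begin{lemma}\label{lem:bal}
Let $f:\RR\to\RR$ be integrable with $\int f=1$, and let $N\ge2$. There are distinct $\omega_1,\dots,\omega_N\in\RR$ and nonzero $c_1,\dots,c_N\in\RR$ such that the vector $v(\eta)$ with entries $v_j(\eta)=c_j\prod_{k\ne j}(\eta-\omega_k)$ satisfies
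\begin{equation}\label{eq:bal}
\int_\RR\frac{v(\eta)v(\eta)^T}{\|v(\eta)\|^2}\,f(\eta)\,d\eta=\frac1NI .
\end{equation}
\end{lemma}

\begin{proof}
Let $p(\eta):=(1,\eta,\dots,\eta^{N-1})^T$. Let $\Delta$ be the set of positive semidefinite matrices in the affine space of real symmetric $N\times N$ matrices of trace one. For $S\in\Delta$, put
\[
\Theta(S):=\int_\RR\frac{Sp(\eta)\,(Sp(\eta))^T}{\|Sp(\eta)\|^2}\,f(\eta)\,d\eta .
\]
The vector $Sp(\eta)$ vanishes for only finitely many $\eta$. So $\Theta$ is well defined, and it is continuous by dominated convergence. Its values are symmetric and have trace one. If $S\in\partial\Delta$, then $Se=0$ for some $e\ne0$, and also $\Theta(S)e=0$. Every matrix on the segment $[S,\Theta(S)]$ is then singular, and so differs from $I/N$. By the degree argument of Section \ref{sec:back}, $\Theta(S)=I/N$ for some $S$, and this $S$ is invertible.

For real polynomials $a$ of degree at most $2N-2$, the ratio $a/\|Sp\|^2$ is bounded, and we define
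\[
\Lambda(a):=N\int_\RR\frac{a(\eta)}{\|Sp(\eta)\|^2}\,f(\eta)\,d\eta .
\]
Extend $\Lambda$ linearly by $\Lambda(\eta^{2N-1}):=0$. On the polynomials of degree less than $N$, put $\langle a,b\rangle:=\Lambda(ab)$. The entries of $Sp$ form an orthonormal basis for this form, so it is an inner product.

Define a self-adjoint operator $T$ by $\langle Ta,b\rangle=\Lambda(\eta ab)$. We have $Ta=\eta a$ when $\deg a\le N-2$, and hence $a=a(T)1$ when $\deg a<N$. Let $v_1,\dots,v_N$ be an orthonormal eigenbasis of $T$, with eigenvalues $\omega_1,\dots,\omega_N$. Then
\[
\delta_{jk}=\langle v_j(T)1,v_k\rangle=v_j(\omega_k)\langle1,v_k\rangle .
\]
Taking $j=k$ shows that $v_k(\omega_k)\ne0$ and $\langle1,v_k\rangle\neq0$. It follows that $v_j(\omega_k)=0$ for $j\ne k$. So the $\omega_k$ are distinct and the $v_j$ have the stated form. Finally, $v$ is obtained from $Sp$ by an orthogonal matrix, which gives \eqref{eq:bal}.
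\end{proof}

The following inequality is the central step. It passes from sinusoids to general trajectories for an arbitrary seminorm.

\begin{theorem}\label{thm:core}
Suppose $\nu\ge1$. Let $\mu$ be a seminorm on the complex space $\CC^n$, and let $q\in\RR^n$ satisfy
\[
|q^Tz|\le\mu(z)\qquad\text{for all }\omega\in\RR,\ z\in\cO_\omega .
\]
Then every smooth, compactly supported, complete trajectory of \eqref{eq:sys} satisfies
\[
|q^Tx(0)|\le(8\nu-2)\sup_{t\in\RR}\mu(x(t)).
\]
\end{theorem}

\begin{proof}
Replacing $x$ by $-x$ if necessary, we may assume $c:=q^Tx(0)>0$. Write $x(t)=\int e^{i\eta t}\hat x(\eta)\,d\eta$, where $\hat x$ is rapidly decreasing. The equation $L\dot x=LAx$ gives $LA\hat x(\eta)=i\eta L\hat x(\eta)$.

Apply Lemma \ref{lem:bal} with $N:=2\nu$ and $f:=\Re(q^T\hat x)/c$. Put
\[
\Pi(\eta):=\frac{v(\eta)v(\eta)^T}{\|v(\eta)\|^2},\qquad \ell(\eta):=\prod_{k=1}^N(\eta-\omega_k).
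\]
By the Hahn--Banach theorem, for each $j$ there is $\psi_j\in\CC^n$ with $\psi_j^Tz=q^Tz$ on $\cO_{\omega_j}$ and $|\psi_j^Tz|\le\mu(z)$ on $\CC^n$. The functional $(q-\psi_j)^T$ vanishes on $\Ker L(A-i\omega_jI)$, so it equals $\beta_j^TL(A-i\omega_jI)$ for some $\beta_j\in\CC^\nu$. Therefore
\begin{equation}\label{eq:diff}
(q-\psi_j)^T\hat x(\eta)=i(\eta-\omega_j)\,\beta_j^TL\hat x(\eta).
\end{equation}
We compare the two $N\times N$ matrices
\[
M_1:=\int_\RR\bigl(q^T\hat x(\eta)\bigr)\Pi(\eta)\,d\eta,\qquad
M_2:=\int_\RR\diag\bigl(\psi_j^T\hat x(\eta)\bigr)\,\Pi(\eta)\,d\eta .
\]

First, we bound $\|M_2\|_1$ from below. By \eqref{eq:diff} and the identity $(\eta-\omega_j)v_j(\eta)=c_j\ell(\eta)$,
\[
(M_1-M_2)_{jk}=ic_j\beta_j^T\int_\RR L\hat x(\eta)\,\frac{\ell(\eta)v_k(\eta)}{\|v(\eta)\|^2}\,d\eta .
\]
The integral is a vector in $\CC^\nu$ that does not depend on $j$. Hence $\rank(M_1-M_2)\le\nu$, and $\Ker(M_1-M_2)$ contains orthonormal vectors $e_1,\dots,e_\nu$. Since $\Pi$ is real and symmetric, \eqref{eq:bal} gives $M_1+M_1^*=(2c/N)I$. Consequently,
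\begin{equation}\label{eq:low}
\|M_2\|_1\ge\sum_{l=1}^\nu\Re(e_l^*M_2e_l)=\sum_{l=1}^\nu\Re(e_l^*M_1e_l)=\frac{\nu c}{N}=\frac c2 .
\end{equation}

Next, we bound $\|M_2\|_1$ from above. The polynomial $v^Tv$ has degree $2N-2$ and no real zero. Write it as $d_1d_2$, where $d_1,d_2$ are complex polynomials of degree $N-1$. The column $v/d_1$ and the row $v^T/d_2$ are proper. Each is the frequency response of a filter of order $N-1$ without imaginary eigenvalues. So $\Pi-\frac12I$ is the frequency response of such a filter of order $2N-2$. Since $\Pi(\eta)$ is an orthogonal projection, $\|\Pi(\eta)-\frac12I\|=\frac12$. Lemma \ref{lem:BD} now gives
\[
\Pi(\eta)=\Pi(\infty)+\int_\RR g(t)e^{-i\eta t}\,dt,\qquad \int_\RR\|g(t)\|_1\,dt\le2N-2,
\]
and $\|\Pi(\infty)\|_1=1$. Put $\Psi(t):=\diag(\psi_j^Tx(t))$, so that $\|\Psi(t)\|\le\mu(x(t))$. By Fubini's theorem,
\[
M_2=\Psi(0)\Pi(\infty)+\int_\RR\Psi(-t)g(t)\,dt .
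\]
Thus $\|M_2\|_1\le(2N-1)\sup_t\mu(x(t))$. With \eqref{eq:low} and $N=2\nu$, this proves the theorem.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:harm}
Under the standing assumption, suppose $\nu=n-m\ge1$. Then $0\in\cH^\circ$ and
\begin{equation}\label{eq:hull}
\cH\subseteq\cV\subseteq\sigma(8\nu-2)\,\overline{\cH}.
\end{equation}
For every convex body $X$, the following hold.
\begin{itemize}
\item[(i)] If $X\subset\cH^\circ$, then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$.
\item[(ii)] If \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$, then $X\subset8\sigma\nu\,\cH^\circ$.
\item[(iii)] $\lambda_*\le\lambda_\cH\le\sigma(8\nu-2)\lambda_*$.
\end{itemize}
\end{theorem}

\begin{proof}
We have already noted that $\cH\subseteq\cV$. Let $q\in\RR^n$ satisfy $q^Ty\le1$ for all $y\in\cH$. Each $\cO_\omega$ is a complex subspace, so $q$ satisfies the hypothesis of Theorem \ref{thm:core} with $\mu=|\cdot|_{X'}$.

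Let $x$ be a regular trajectory in $X'$. The trajectories $x_k$ of Lemma \ref{lem:cut} satisfy $\limsup_k\sup_t|x_k(t)|_{X'}\le\sigma$. Hence $q^Tx(0)\le\sigma(8\nu-2)$. Now let $x$ be any complete trajectory in $X'$. Its convolutions with smooth, compactly supported probability densities are regular trajectories in $X'$. Their values at time $0$ tend to $x(0)$ as the supports shrink to $0$, so the same bound holds for $x$. The second inclusion in \eqref{eq:hull} follows by separation.

If $q$ is orthogonal to $\cH$, then Theorem \ref{thm:core} applies to every multiple of $q$. The first assertion of Lemma \ref{lem:cut} then forces $q=0$. So the symmetric convex set $\cH$ spans $\RR^n$, and $0\in\cH^\circ$.

A compact subset of $\cH^\circ$ lies in the convex hull of finitely many points of $\cH$, so (i) follows from Lemma \ref{lem:basic}(ii). If RIBC holds, then Lemma \ref{lem:basic}(i) and \eqref{eq:hull} give $X\subseteq\sigma(8\nu-2)\overline\cH$, which implies (ii). Replacing $X'$ by $\lambda X'$ replaces $\cH$ by $\lambda\cH$ and leaves $\sigma$ unchanged. This gives (iii).
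\end{proof}

\begin{remark}
For a polytope $X'=\{x:h_j^Tx\le1,\ j=1,\dots,r\}$, the support function of $\cH$ in the direction $q$ is
\[
\sup_{\omega\in\RR}\ \max\bigl\{\Re(q^Tz):\ L(A-i\omega I)z=0,\ \ |h_j^Tz|\le1\text{ for all }j\bigr\}.
\]
This is a sweep of second-order cone programs over one scalar parameter. It involves no time horizon and no candidate invariant set, and different frequencies are not coupled.
\end{remark}

\subsection{Lossless ellipsoids}

The certificate in Remark 4.3 of \citep{HC16} consists of one ellipsoid for the forward dynamics and another for the backward dynamics. We ask for a single ellipsoid and a single feedback. Define the linear space
\[
\cQ:=\{Q=Q^T:\ L(AQ+QA^T)L^T=0\}.
\]

\begin{lemma}\label{lem:lossless}
For $Q\succ0$, the following are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{eq:sys} is IBC w.r.t.\ $E_Q$.
\item[(ii)] $Q\in\cQ$.
\item[(iii)] There is a feedback $u=Kx$ under which $x^TQ^{-1}x$ is constant along every trajectory.
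\end{itemize}
\end{lemma}

\begin{proof}
Suppose (ii) fails. Then $\beta^TAQ\beta\ne0$ for some $\beta\perp\cB$. The function $\beta^Tx$ has a unique maximizer on $E_Q$, a positive multiple of $Q\beta$. On a small cap $\{x\in E_Q:\beta^Tx>b\}$ with $b>0$, the derivative $\beta^T\dot x=\beta^TAx$ therefore has a fixed strict sign for all inputs. Either no trajectory in $E_Q$ leaves this cap, or none enters it. So (i) fails.

Suppose (ii) holds. Let $P$ be the orthogonal projection onto $\cB$, and put $M:=AQ+QA^T$. Then $(I-P)M(I-P)=0$, so $M=Y+Y^T$ with $Y:=PM(I-P/2)$. Choose $K$ with $BKQ=-Y$. Then $(A+BK)Q+Q(A+BK)^T=0$, which is (iii).

Finally, (iii) implies (i) by Lemma \ref{lem:basic}(ii), applied with $E_Q$ in place of both $X$ and $X'$.
\end{proof}

We call such an ellipsoid \emph{lossless}, and we put
\[
\lambda_E:=\inf\{\lambda>0:\ X\subseteq E\subseteq\lambda X'\text{ for some lossless ellipsoid }E\}.
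\]
The obstructions to a lossless ellipsoid will turn out to be energy identities, in which the stored energy need not have a sign. The next lemma converts such an identity into a filter. The construction is a lossless embedding of the kind used in network and $H_\infty$ theory. Its output injection keeps the rank of the direct term small, which is what produces $\sqrt m$ rather than $\sqrt n$.

\begin{lemma}\label{lem:filter}
Let $R$ and $Z$ be real matrices with $n$ columns, with $R$ injective. Suppose that a symmetric matrix $W$ satisfies
\begin{equation}\label{eq:energy}
WB=0,\qquad A^TW+WA=Z^TZ-R^TR .
\end{equation}
Then there are a matrix $D$ and an integrable matrix function $g$ such that every bounded complete trajectory satisfies
\begin{equation}\label{eq:rep}
Zx(0)=DRx(0)+\int_\RR g(t)Rx(-t)\,dt,
\end{equation}
and
\begin{equation}\label{eq:bounds}
\Bigl\|D+\int_\RR g(t)\,dt\Bigr\|\le1,\qquad \|D\|_F+\int_\RR\|g(t)\|_F\,dt\le2\nu+\sqrt m .
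\end{equation}
\end{lemma}

\begin{proof}
Let $k:=\rank W\le\nu$. Write $W=U^TJU$, where $U\in\RR^{k\times n}$ has rank $k$ and $J$ is diagonal with entries $\pm1$. Then $UB=0$. Let $P$ be the orthogonal projection onto $R(\Ker U)$. Since $R$ is injective, there are matrices $S$ and $T$ with
\[
US=I,\qquad PRS=0,\qquad UT=0,\qquad RT=P .
\]
Here the image of $S$ is the orthogonal complement of $\Ker U$ for the inner product given by $R^TR$. For any $x$, the vector $x-SUx$ lies in $\Ker U$, so $R(x-SUx)=PRx=RTRx$. Hence $x=TRx+SUx$.

Consider the filter with state $\zeta\in\RR^k$, input $\rho$ and output $Zy$, where
\begin{equation}\label{eq:filter}
y:=T\rho+S\zeta,\qquad \dot\zeta=UAy+JS^TR^T(Ry-\rho)=:F\zeta+G\rho .
\end{equation}
If $x$ is a trajectory, then $\rho=Rx$ and $\zeta=Ux$ solve \eqref{eq:filter}, with $y=x$.

For arbitrary $\zeta$ and $\rho$ we have $Uy=\zeta$, so \eqref{eq:energy} gives $2\zeta^TJUAy=\|Zy\|^2-\|Ry\|^2$. Also $Ry=P\rho+RS\zeta$ and $P(Ry-\rho)=0$, so $(RS\zeta)^T(Ry-\rho)=(Ry)^T(Ry-\rho)$. Combining these identities and passing to complex vectors, we obtain
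\begin{equation}\label{eq:lossless}
2\Re\bigl(\zeta^*J(F\zeta+G\rho)\bigr)=\|Zy\|^2+\|Ry-\rho\|^2-\|\rho\|^2 .
\end{equation}
The left side vanishes whenever $F\zeta+G\rho=i\eta\zeta$ with $\eta$ real. For $\rho=0$ this forces $Ry=0$, and so $\zeta=Uy=0$. Thus $F$ has no imaginary eigenvalue. For general $\rho$ it gives $\|\Phi(\eta)\|\le1$.

Now \eqref{eq:rep} follows from \eqref{eq:conv}, and the first bound in \eqref{eq:bounds} is $\|\Phi(0)\|\le1$. The direct term $D=ZT=\Phi(\infty)$ has norm at most $1$ and rank at most $n-k$. By Lemma \ref{lem:BD},
\[
\|D\|_F+\int_\RR\|g(t)\|_F\,dt\le\sqrt{n-k}+2k .
\]
The right side increases with the integer $k$, and $k\le\nu$.
\end{proof}

The second main result follows by duality.

\begin{theorem}\label{thm:ell}
Under the standing assumption, let $\kappa:=\sigma_-+\sigma_+(2\nu+\sqrt m)$. There is a lossless ellipsoid $E$ with
\[
\cV\subseteq E\subseteq\kappa X'.
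\]
In particular, \eqref{eq:sys} is IBC w.r.t.\ $E$, and $E$ contains every $X$ for which \eqref{eq:sys} is RIBC through $X'$. For every convex body $X$ we have $\lambda_*\le\lambda_E\le\kappa\lambda_*$.
\end{theorem}

\begin{proof}
Fix $x_1,\dots,x_p\in\cV$, with $p\geq1$, and vectors $h_1,\dots,h_r\in X'^{\,p}$ that span $\RR^n$. We claim that some $Q\in\cQ$ satisfies
\begin{equation}\label{eq:finite}
Q\succeq x_lx_l^T\quad(l=1,\dots,p),\qquad h_j^TQh_j\le\kappa^2\quad(j=1,\dots,r).
\end{equation}
Suppose not. Consider the convex cone of all tuples $(Y_1,\dots,Y_p,b_1,\dots,b_r)$ of symmetric matrices and real numbers for which some $Q\in\cQ$ has $Q\succeq Y_l$ and $h_j^TQh_j\le b_j$ for all $l,j$. This cone is closed. Indeed, along a convergent sequence the matrices $Q$ are bounded below and the numbers $h_j^TQh_j$ are bounded above. Since the $h_j$ span, the matrices $Q$ are bounded.

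Separate the point $((x_lx_l^T)_l,(\kappa^2)_j)$ from this cone. We obtain matrices $Z_l\succeq0$ and numbers $\alpha_j\ge0$ such that
\begin{equation}\label{eq:dual}
\sum_lZ_l-\sum_j\alpha_jh_jh_j^T\in\cQ^\perp,\qquad \sum_lx_l^TZ_lx_l>\kappa^2\sum_j\alpha_j .
\end{equation}
Adding a small $\delta>0$ to every $\alpha_j$, and adding $\delta\sum_jh_jh_j^T$ to $Z_1$, preserves \eqref{eq:dual}. After rescaling, we may thus assume $\alpha_j>0$ and $\sum_j\alpha_j=1$.

Let $R$ be the injective matrix with rows $\sqrt{\alpha_j}\,h_j^T$, and let $Z$ be the matrix with row blocks $Z_l^{1/2}$. The elements of $\cQ^\perp$ are the matrices $A^TW+WA$ with $W=L^TW_0L$ and $W_0$ symmetric. So \eqref{eq:energy} holds, and Lemma \ref{lem:filter} provides $D$ and $g$. Put $\Phi_0:=D+\int g$. Denote by $D_l$, $g_l$ and $\Phi_{0,l}$ the row blocks that correspond to $Z_l^{1/2}$.

Let $e$ be the unit vector with entries $\sqrt{\alpha_j}$. By \eqref{eq:slab}, $|h_j^Tx+\sigma_-|\le\sigma_+$ on $X'$. Hence $\|Rx+\sigma_-e\|\le\sigma_+$ on $X'$. Apply block $l$ of \eqref{eq:rep} to a complete trajectory in $X'$ with $x(0)=x_l$. This gives
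\[
\|Z_l^{1/2}x_l\|\le\sigma_-\|\Phi_{0,l}e\|+\sigma_+\Bigl(\|D_l\|_F+\int_\RR\|g_l(t)\|_F\,dt\Bigr).
\]
Take the Euclidean norm over the index $l$. By Minkowski's inequality and \eqref{eq:bounds},
\[
\Bigl(\sum_lx_l^TZ_lx_l\Bigr)^{1/2}\le\sigma_-\|\Phi_0e\|+\sigma_+\Bigl(\|D\|_F+\int_\RR\|g(t)\|_F\,dt\Bigr)\le\kappa .
\]
This contradicts \eqref{eq:dual} and proves the claim.

The solution sets of \eqref{eq:finite} in $\cQ$ are compact, and by the claim they have the finite intersection property. So one $Q\in\cQ$ satisfies $Q\succeq xx^T$ for all $x\in\cV$ and $h^TQh\le\kappa^2$ for all $h\in X'^{\,p}$. Since $\cV\supseteq\cH$ has nonempty interior, $Q\succ0$. Then $E:=E_Q$ is as required. The remaining assertions follow from Lemmas \ref{lem:basic}(i) and \ref{lem:lossless} and from scaling $X'$.
\end{proof}

\begin{remark}
Let $X=\conv\{x_1,\dots,x_p\}$ and $X'=\{x:h_j^Tx\le1,\ j=1,\dots,r\}$. Then $\lambda_E^2$ is the value of the semidefinite program
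\[
\min\ \tau\quad\text{subject to}\quad L(AQ+QA^T)L^T=0,\quad Q\succeq x_lx_l^T,\quad h_j^TQh_j\le\tau .
\]
A value at most $1$ proves RIBC, and a value above $\kappa^2$ disproves it. For $\sigma=1$ we always have $\kappa\le2n-1$.
\end{remark}

\subsection{Optimality of the factors}

All-pass filters with widely separated poles are the classical examples of a large ratio between peak gain and sinusoidal gain; see \citep{BD87}. We combine such a filter with a polytope that is extremal for John's theorem, in such a way that the two losses add.

\begin{theorem}\label{thm:sharp}
Let $1\le m\le n$, $\sigma\ge1$ and $\delta>0$, and put $\nu:=n-m$ and $s:=\lfloor\sqrt m\rfloor$. There are a controllable system \eqref{eq:sys} with $n$ states and $m$ inputs, and $n$-dimensional polytopes $X\subseteq X'$, with the following properties. The set $X'$ contains $0$ in its interior and has asymmetry $\sigma$, the system is RIBC w.r.t.\ $X$ through $X'$, and
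\[
\lambda_\cH\ge\sigma+(\sigma+1)\nu-\delta,\qquad \lambda_E\ge\sigma_-+\sigma_+(2\nu+s)-\delta .
\]
Hence the factor in Theorem \ref{thm:harm} is optimal up to an absolute constant, and the factor $\kappa$ in Theorem \ref{thm:ell} is optimal when $m$ is a perfect square.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the set of vectors $\epsilon\in\{-1,1\}^{s^2}$ whose entries sum to $s$. It is nonempty because $s^2-s$ is even. Let $e:=(1,\dots,1)^T/s\in\RR^{s^2}$, a unit vector with $\epsilon^Te=1$ for all $\epsilon\in\Sigma$. By permutation symmetry, the average of $\epsilon$ over $\Sigma$ is $e$. The average of $\epsilon\epsilon^T$ has unit diagonal, equal off-diagonal entries, and total sum $s^2$, so it is $I$.

Take the state $(w,\tilde w,\xi)\in\RR^{s^2}\times\RR^{m-s^2}\times\RR^\nu$ and put $\rho:=e^Tw$. For a large number $M$, let $a_j:=M^{-3j}$, and define the system by
\[
(\dot w,\dot{\tilde w})=u,\qquad \dot\xi_j=a_j(\xi_j-\rho)\quad(j=1,\dots,\nu).
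\]
The $a_j$ are distinct and nonzero, so the Hautus test gives controllability. Let $X'$ be the set of states for which each $\epsilon^Tw$ with $\epsilon\in\Sigma$, each entry of $\tilde w$, and each $\xi_j$ lies in $[-1,\sigma]$. This is a polytope with $0$ in its interior and with asymmetry $\sigma$. On it, $\rho\in[-1,\sigma]$.

\emph{The polytope $X$.} Let $e_1,\dots,e_{s^2}$ be the coordinate vectors of $\RR^{s^2}$, and put $e_0:=e$. The points $\sigma_-e\pm\sigma_+e_l$ satisfy the constraints on $w$. For each $l=0,\dots,s^2$, choose a smooth function $w$ that satisfies these constraints, has compactly supported derivative, and takes the values
\[
w(0)=\sigma_-e+(-1)^\nu\sigma_+e_l,\qquad
w(t)=\bigl(\sigma_-+(-1)^{\nu+j}\sigma_+\bigr)e\quad\text{for }t\in[M^{3j-1},M^{3j+1}],
\]
for $j=1,\dots,\nu$. Put $\tilde w:=0$ and $\xi_j(t):=a_j\int_0^\infty e^{-a_j\tau}\rho(t+\tau)\,d\tau$. This defines a regular trajectory in $X'$. Let $x^l$ be its state at time $0$. The density $a_je^{-a_j\tau}$ gives mass $e^{-1/M}-e^{-M}$ to the $j$th interval. So, as $M\to\infty$,
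\begin{equation}\label{eq:xi}
\xi_j(0)\to\sigma_-+(-1)^{\nu+j}\sigma_+ .
\end{equation}
Let $X$ be the convex hull of the points $x^l$ and of an $n$-dimensional simplex contained in $\cH$. RIBC holds by Lemma \ref{lem:basic}(ii).

\emph{An energy identity.} Define $b\in\RR^\nu$ by the partial fraction expansion
\[
\varphi(p):=\prod_{j=1}^\nu\frac{p+a_j}{p-a_j}=1+\sum_{j=1}^\nu\frac{b_ja_j}{a_j-p}.
\]
Then
\[
b_j=-2\prod_{k\ne j}\frac{a_j+a_k}{a_j-a_k}\to2(-1)^j\qquad(M\to\infty).
\]
Consider the linear output $y:=w+(b^T\xi)e$. From \eqref{eq:xi} and $1+\sum_j2(-1)^j=(-1)^\nu$, we get
\begin{equation}\label{eq:ylim}
(-1)^\nu y(x^l)\to\sigma_+e_l+(\sigma_-+2\nu\sigma_+)e .
\end{equation}
Let $W_0$ have entries $b_jb_k/(a_j+a_k)$. It is the Gram matrix of the functions $b_je^{-a_jt}$ on $[0,\infty)$, so $W_0\succeq0$. The equality $\varphi(-a_j)=0$ says that $\sum_kb_ka_k/(a_j+a_k)=-1$. Hence, along trajectories,
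\begin{equation}\label{eq:store}
\frac d{dt}\,\xi^TW_0\xi=(b^T\xi)^2+2\rho\,b^T\xi=\|y\|^2-\|w\|^2 .
\end{equation}

\emph{Sinusoids.} On $\cO_\omega$ we have $\xi_j=a_j\rho/(a_j-i\omega)$, and so $e^Ty=\varphi(i\omega)\rho$. Since $|\varphi(i\omega)|=1$ and $|\rho|\le\max_\Sigma|\epsilon^Tw|$, it follows that $|e^Ty|\le1$ on $\cH$. By \eqref{eq:ylim},
\[
\lambda_\cH\ge|e^Ty(x^0)|\to\sigma_++\sigma_-+2\nu\sigma_+=\sigma+(\sigma+1)\nu .
\]

\emph{Ellipsoids.} Choose $L$ so that $Lx=\xi$. Suppose that $X\subseteq E_Q\subseteq\lambda X'$ and $L(AQ+QA^T)L^T\preceq0$. This includes every lossless ellipsoid between $X$ and $\lambda X'$. Pair the quadratic forms in \eqref{eq:store} with $Q$. Since $\|w\|^2$ is the average of $(\epsilon^Tw)^2$, we obtain
\[
\sum_{l=1}^{s^2}\max_{E_Q}y_l^2-\frac1{|\Sigma|}\sum_{\epsilon\in\Sigma}\max_{E_Q}(\epsilon^Tw)^2
=\tr\bigl(W_0L(AQ+QA^T)L^T\bigr)\le0 .
\]
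On the symmetric set $E_Q$ we have $|\epsilon^Tw|\le\lambda$. Therefore, by \eqref{eq:ylim},
\[
\lambda^2\ge\sum_{l=1}^{s^2}y_l(x^l)^2\to s^2\Bigl(\sigma_++\frac{\sigma_-+2\nu\sigma_+}{s}\Bigr)^2=\bigl(\sigma_-+\sigma_+(2\nu+s)\bigr)^2 .
\]
Taking $M$ large completes the proof.
\end{proof}

\begin{remark}
The last step uses only $L(AQ+QA^T)L^T\preceq0$. This inequality holds whenever $E_Q$ is forward controlled invariant, by the cap argument of Lemma \ref{lem:lossless}. So, when $m$ is a perfect square, two separate centred ellipsoids with two feedbacks have the same worst-case factor $\kappa$ as one lossless ellipsoid.
\end{remark}

\section{Examples}\label{sec:ex}

The first example evaluates both tests. The second states Theorem \ref{thm:core} as an inequality between derivatives.

\begin{example}
Return to Example \ref{ex:mot}, where $\lambda_*=2$. The space $\cO_\omega$ is spanned by $z=(1+i\omega,i\omega)$, and $|z|_{X'}=|1+i\omega|$. The points $(1,0)$ and $(1,1)$ lie in $\overline\cH$, and $(1,-1)=2(1,0)-(1,1)$. So $\lambda_\cH\le3$. For $q=(1,-2)$ we have $q^Tz=1-i\omega$, so $q^Tx\le1$ on $\cH$. At the vertex $(1,-1)$ we have $q^Tx=3$. Thus $\lambda_\cH=3$.

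The space $\cQ$ consists of the matrices with $Q_{11}=a$ and $Q_{12}=Q_{22}=b$, and $Q\succ0$ means $a>b>0$. The ellipsoid $E_Q$ contains $X$ exactly when $b>1$ and $a\ge(b^2+3b)/(b-1)$. The least such $a$ is $9$, attained at $b=3$. Thus $\lambda_E=3$ as well. The corresponding lossless feedback is $u=(x_2-x_1)/2$. \demo
\end{example}

\begin{example}
Take a chain of $\nu+1$ integrators, with $\nu\ge1$ and state $(f,\dot f,\dots,f^{(\nu)})$. The space $\cO_\omega$ is spanned by $(1,i\omega,\dots,(i\omega)^\nu)$. Let $q,p_1,\dots,p_r$ be real polynomials of degree at most $\nu$ such that
\[
|q(i\omega)|\le\max_j|p_j(i\omega)|\qquad\text{for all }\omega\in\RR .
\]
Theorem \ref{thm:core} shows that every smooth, compactly supported real function $f$ satisfies
\[
\sup_t\bigl|q(\tfrac d{dt})f(t)\bigr|\le(8\nu-2)\max_j\,\sup_t\bigl|p_j(\tfrac d{dt})f(t)\bigr| .
\]
For $r=1$, Lemma \ref{lem:BD} applied to $q/p_1$ gives the Boyd--Doyle constant $2\nu+1$. Thus a constant less than four times as large serves for any number of constraints. \demo
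\end{example}

\section{Conclusion}

We have given two tests for RIBC of controllable systems on convex bodies, with guarantees that do not depend on the dynamics. For constraints symmetric about an equilibrium and for $m<n$, pure sinusoids determine the margin within a factor whose worst case lies between $2(n-m)+1$ and $8(n-m)-2$. One lossless ellipsoid determines it within the factor $2(n-m)+\sqrt m$, which is exact when $m$ is a perfect square. In particular, the relaxed property implies the unrelaxed one on an ellipsoid, at the price of this dilation. For asymmetric constraints, both losses grow linearly with the asymmetry about the chosen equilibrium. We have not determined the exact constant for the harmonic hull, or the exact ellipsoidal constant when $m$ is not a square.

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:BD}.}
Define the Hankel operator $(\Gamma a)(t):=\int_0^\infty g(t+\tau)a(\tau)\,d\tau$ on $L^2(0,\infty)$. It gives the output at positive times for the input $a(-t)$ supported on negative times. By Plancherel's theorem, $\|\Gamma\|\le\gamma$. Its rank is at most $k_s:=\rank P_s$. The singular value decomposition of $\Gamma$ gives
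\[
g(t+\tau)=\sum_j\gamma_j\,a_j(t)b_j(\tau)^*\qquad(t,\tau>0),
\]
with at most $k_s$ terms, $0<\gamma_j\le\gamma$, and $a_j,b_j$ of unit $L^2$ norm. These functions lie in the ranges of $\Gamma$ and $\Gamma^*$, so they are continuous and the identity holds everywhere. By the Cauchy--Schwarz inequality,
\[
\int_0^\infty\|g(t)\|_1\,dt=2\int_0^\infty\|g(2t)\|_1\,dt\le2\sum_j\gamma_j\int_0^\infty\|a_j(t)\|\,\|b_j(t)\|\,dt\le2k_s\gamma .
\]
Reversing time gives the bound $2(k-k_s)\gamma$ on the negative half-line. \qed

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:cut}.}
A controllable system is feedback equivalent to $m$ chains of integrators \citep{Brun}. So there are a matrix $C_0$ and a polynomial matrix $P$ such that the smooth solutions of \eqref{eq:sys} are exactly the pairs $(x,u)=P(\frac d{dt})y$ with $y:\RR\to\RR^m$ smooth, and then $y=C_0x$.

Let $\chi:\RR\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $0$. Given a smooth solution $(x,u)$, put
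\[
\chi_k(t):=\chi(t/k),\qquad (x_k,u_k):=P(\tfrac d{dt})(\chi_ky).
\]
This is a smooth, compactly supported solution with $x_k(0)=x(0)$. Taking $x(t)=e^{At}x_0$ proves the first assertion. If $x$ is regular, then $y$ and each of its derivatives are bounded. Leibniz's rule then gives $(x_k,u_k)=\chi_k\cdot(x,u)+O(1/k)$ uniformly on $\RR$. \qed

\end{document}
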